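# The cost of an oversized penalty coefficient in an exact penalty algorithm with space dilation

Claude

*Autonomous unpublished manuscript*

We determine how the work of Pham's space dilation algorithm depends on the penalty coefficient $c$ for convex problems with a coercive objective and a Slater point. The algorithm is run from a feasible point with fixed small tolerances, and each cycle starts from a subgradient of the objective. If the feasible set lies between concentric balls of radii $r$ and $R$, the work is $O((\log c)^p)$ uniformly in the dimension, where $p=\lfloor R^2/r^2-\beta\rfloor$ and $\beta$ is the dilation coefficient. The exponent is exact whenever $R^2/r^2-\beta$ is not an integer. For globally Lipschitz data, a two-cut bundle method needs only one factor $\log c$. Keeping all subgradients can instead cost order $c$ steps.

## 1. Introduction

Consider the problem

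$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)\le 0, \tag{1}$$

where $f,F:\mathbb R^n\to\mathbb R$ are convex, $f$ is coercive, and $F(\tilde x)<0$ for some $\tilde x$. Write $S$ for the feasible set and $f^*$ for the optimal value.

Kiwiel [4] and Pham [10] solve (1) by minimizing $f+cF_+$, where $F_+=\max\{F,0\}$. Kiwiel aggregates subgradients, while Pham uses the space dilation method of [9]. Both take care to limit the growth of $c$. We ask what this precaution saves: **how much slower is the algorithm when $c$ is far too large?**

The standard estimates suggest a factor $c^2$. The dimension-free bounds for two-point direction finding [1, 15] and for proximal bundle methods [2, 5] are quadratic in the Lipschitz constant, which here has order $c$. For piecewise smooth problems with quadratic growth, Lin and Zhang [6] obtain a bound of order $\sqrt c$ for a level method, and estimate the coefficient adaptively to avoid this cost.

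We show that the cost for the dilation algorithm is a power of $\log c$. The power is determined by the shape of $S$ and by the dilation coefficient (Theorems 3 and 6). For a two-cut bundle method with globally Lipschitz data, we replace the bound $O(c^2\varepsilon^{-2})$ of [2] by $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log(c/\varepsilon))$ (Theorem 4).

These are results about penalty algorithms. Methods such as Polyak's [11] avoid a penalty coefficient altogether. Our proofs interpret null steps as relaxation steps for a convex inequality. Finite termination through over-relaxation goes back to Motzkin and Schoenberg [8] and Goffin [3], and the case $p=0$ of Lemma 2 is in their spirit. The distance estimate in Theorem 4 adapts Polyak's argument [12].

Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 gives the lower bounds.

We write $U(x,r)$ for the closed Euclidean ball. For $|\xi|=1$, Shor's dilation operator [13] is $R_\alpha(\xi)=I+(\alpha-1)\xi\xi^T$. Given a feasible starting point $x^0$, put

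$$\Omega=\{x: f(x)\le\max\{f(x^0),f(\tilde x)\}\}.$$

A problem has *type* $(r,R,M)$, where $0<r\le R$ and $M\ge1$, if

$$U(\tilde x,r)\subset S,\qquad S\cap\Omega\subset U(\tilde x,R), \tag{2}$$

$$F(\tilde x)\le-1/M,\qquad \operatorname{diam}\Omega\le M, \tag{3}$$

and all subgradients of $f$ and $F$ at points within distance 1 of $\Omega$ have norm at most $M$. Every problem (1) has some type.

## 2. Algorithm

Let $P=f+cF_+$, and let $g_f(y)$, $g_F(y)$ be arbitrary subgradients of $f$, $F$ at $y$. Define $g(y)\in\partial P(y)$ as $g_f(y)$ if $F(y)\le0$, and as $g_f(y)+cg_F(y)$ otherwise. The parameters satisfy

$$0<m_2<m_1<\tfrac12,\qquad \frac{m_1}{1-m_1}\le\beta_1<1,\qquad 0\le\beta<1. \tag{4}$$

Put $\kappa=(1-\beta_1^2)(1-2m_1)$. Our $\beta$ is $\beta_2$ in [10]. We also allow $\beta=0$, for which Step 6 returns the shortest vector of the segment $[d,g]$, as in Wolfe's two-point rule [14].

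Start with $x=x^0$ and a tolerance $\varepsilon\in(0,1/2)$.

**Step 0.** Set $\hat x=x$ and $d=g_f(x)$.

**Step 1.** If $|d|\le\varepsilon$, stop.

**Step 2.** By the line search below, find $0\le t_L\le t_R$ with $(t_R-t_L)|d|\le\varepsilon$ and

$$P(x-t_Ld)\le P(x)-m_2t_L|d|^2,\qquad P(x-t_Rd)\ge P(x)-m_1t_R|d|^2. \tag{5}$$

Set $y=x-t_Rd$, and then replace $x$ by $x-t_Ld$.

**Step 3.** If $|x-\hat x|>\varepsilon$ or $P(\hat x)-P(x)>\varepsilon$, go to Step 0.

**Step 4.** Set $g=g(y)$, $h=g-d$ and $\xi=h/|h|$. If $\langle g,h\rangle>0$, go to Step 6.

**Step 5.** Replace $d$ by $R_{\beta_1}(\xi)d$ and go to Step 1.

**Step 6.** Replace $d$ by the first vector $q^j=R_\beta(\xi)^jg$, $j\ge1$, for which

$$|q^j|^2\le\Gamma:=|d|^2\bigl(1-\kappa\varepsilon^2/|h|^2\bigr),$$

and go to Step 1.

**Line search.** Begin with $t_L=0$, $t_R=\infty$ and the trial step $t=1$. A trial step becomes $t_L$ if it satisfies the first inequality in (5), and becomes $t_R$ if it satisfies the second. At least one of these holds. Stop when $(t_R-t_L)|d|\le\varepsilon$. Otherwise try $2t$ if $t_R=\infty$, and $(t_L+t_R)/2$ if not.

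This is the algorithm of [10] with $c$ frozen, all three tolerances equal to $\varepsilon$, and the evident misprints in Step 6 and the line search corrected. There is one further change: Step 0 omits the penalty term, which makes a difference only at infeasible points.

A *cycle* lasts from one execution of Step 0 to the next. Let $t(d)$ be the largest number $2^j$, $j\in\mathbb Z$, with $2^j|d|\le\varepsilon$. Every trial step is a multiple of $t(d)$, so a line search has two possible outcomes:

- a *null step*, with $t_L=0$ and $t_R=t(d)$;
- a *serious step*, with $t_L\ge t(d)$, which lowers $P$ by at least $m_2\varepsilon^2/2$.

In both cases, (5) and the subgradient inequality at $y$ give

$$\langle g,d\rangle\le m_1|d|^2. \tag{6}$$

## 3. Convergence of the algorithm

**LEMMA 1.** *Steps 5 and 6 produce a vector $d^+=d+\lambda h$ with $0<\lambda\le1$ and $|d^+|^2\le\Gamma$. Put $A=-\langle h,d\rangle$. If $|g|>|d|$, then*

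$$\lambda|h|^2\ge(1+\beta)\bigl(A-\tfrac12|d|^2\bigr). \tag{7}$$

*Proof.* By (6), $A\ge(1-m_1)|d|^2$, so $h\neq0$. Put $a=A/|h|$ and $b=\langle g,\xi\rangle=|h|-a$. The vector $\pi=d+a\xi=g-b\xi$ is orthogonal to $\xi$. Since $A^2>(1-2m_1)\varepsilon^2|d|^2$,

$$\Gamma=|\pi|^2+a^2-\kappa\varepsilon^2|d|^2/|h|^2>|\pi|^2+\beta_1^2a^2 .$$

In Step 5, $d^+=\pi-\beta_1a\xi$, so $|d^+|^2\le\Gamma$. Here $\lambda=(1-\beta_1)A/|h|^2\le1$, because $|h|^2\ge A^2/|d|^2\ge(1-m_1)A$ and $\beta_1\ge m_1$.

In Step 6, $b>0$ and $q^j=\pi+\beta^jb\xi$. Thus some $j$ is accepted, and $\lambda=(a+\beta^jb)/|h|\in(0,1)$.

If $|g|>|d|$, Step 6 is used and $q^0=g$ fails its test. For the accepted $j$ we therefore have $|q^{j-1}|^2>\Gamma$, which gives $(\beta^{j-1}b|h|)^2>A^2-|d|^4$. Hence $\beta^{j-1}b|h|\ge A-|d|^2$, and

$$\lambda|h|^2\ge A+\beta(A-|d|^2)\ge(1+\beta)\bigl(A-\tfrac12|d|^2\bigr).\qquad\blacksquare$$

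The next lemma is the source of the exponent. Its proof divides a sequence of steps in a circular cone into logarithmically many blocks, each lying in a narrower cone.

**LEMMA 2.** *Let $p\ge0$ be an integer, $0\le K<p+1+\beta$, $B\ge1$ and $\Lambda\ge2$. Let $d_{i+1}=d_i+\lambda_ih_i$ for $0\le i<N$, with $\ell_i:=\lambda_i|h_i|>0$. Suppose that numbers $V_i$ and a vector $Z$ satisfy*

(a) $\langle h_i,d_i-d_j\rangle\le V_j$ *for $j<i$;*

(b) $\lambda_i|h_i|^2\ge(1+\beta)V_i$;

(c) $|Z|^2\le K$ *and* $\langle h_i,Z\rangle\ge|h_i|$;

(d) $|h_i|\le B|h_j|$ *and* $\sum_l\ell_l\le\Lambda\ell_j$ *for all $i,j$.*

*Then $N\le C(\log\Lambda)^p$, where $C$ depends only on $p,K,\beta,B$.*

*Proof.* Put $u_i=h_i/|h_i|$. We may assume $K\ge1$, since otherwise $N=0$. We use induction on $p$.

Let $p=0$. By (c), $|u_i+u_l|^2\ge4/K>2$, so all products $\langle u_i,u_l\rangle$ are positive. For $j<i$, (a) and (b) now give

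$$\lambda_j\langle h_i,h_j\rangle\le\langle h_i,d_i-d_j\rangle\le\lambda_j|h_j|^2/(1+\beta).$$

Choose $\eta>1$ with $K\eta<1+\beta$. Divide the indices into at most $1+\log B/\log\eta$ classes, within each of which the norms $|h_i|$ differ by a factor of at most $\eta$. Distinct members of a class satisfy $\langle u_i,u_j\rangle\le\eta/(1+\beta)$. Summing over a class of size $m$, we obtain

$$m^2\le K\Bigl|\sum u_i\Bigr|^2\le Km+\frac{K\eta}{1+\beta}m^2 .$$

This bounds $m$, and hence $N$.

Let $p\ge1$. Choose $\delta>0$ so small that

$$\eta:=(B+1)\sqrt K\,\delta<1,\qquad K':=\frac{K-1}{(1-\eta)^2}<p+\beta .$$

Put $s_i=\sum_{l<i}\ell_l$. Let $j$ minimize $s_j+\ell_j/\delta$, and let $T$ be the minimum.

If $s_i<T$, then $\ell_i\ge\delta(T-s_i)$, so $T-s_{i+1}\le(1-\delta)(T-s_i)$. If there are $m\ge2$ such indices, then

$$\ell_{m-2}<T-s_{m-2}\le(1-\delta)^{m-2}\ell_0/\delta .$$

By (d), $m=O(\log\Lambda)$.

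The remaining indices satisfy $i>j$ and $\ell_j/\delta\le s_i-s_j\le\Lambda\ell_j$. Divide them into $O(\log\Lambda)$ consecutive blocks in which $s_i-s_j$ varies by a factor of at most $1+\delta$.

Take a block with first index $k$, and put $s=s_k-s_j$ and $X=d_k-d_j$. Then $\langle X,Z\rangle\ge s\ge|X|$. Hence $|X|\ge s/\sqrt K$, and $u=X/|X|$ satisfies $\langle u,Z\rangle\ge1$. For $i$ in the block,

$$\langle u_i,X\rangle\le\frac{V_j}{|h_i|}+(s_i-s_k)\le B\ell_j+\delta s\le(B+1)\delta s .$$

Thus $\langle u_i,u\rangle\le\eta$. The vector $Z'=(Z-u)/(1-\eta)$ therefore satisfies $\langle u_i,Z'\rangle\ge1$ on the block, and $|Z'|^2\le K'$. By induction the block has $O((\log\Lambda)^{p-1})$ members. Summing over the blocks proves the lemma. ∎

**THEOREM 3.** *Let $p=\lfloor R^2/r^2-\beta\rfloor$. There are positive constants $\varepsilon_0,c_0,C$, depending only on $r,R,M$ and the parameters (4), with the following property. For $\varepsilon\le\varepsilon_0$, $c\ge c_0$ and every problem of type $(r,R,M)$, the algorithm stops after at most*

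$$C\varepsilon^{-4}\log(1/\varepsilon)\,\bigl(\log(c/\varepsilon)\bigr)^p$$

*line searches, each with at most $C\log(1/\varepsilon)$ trials. The final point satisfies $f(x)\le f^*+C\varepsilon$ and $F(x)\le M^2/c$.*

*Proof.* Throughout the computation $P(x)\le f(x^0)$. Hence $x\in\Omega$ and $cF(x)_+\le M^2$. By convexity, $\tilde x+(x-\tilde x)/(1+MF(x)_+)$ lies in $S\cap\Omega$, so

$$|x-\tilde x|\le R(1+M^3/c). \tag{8}$$

Lemma 1 gives $|d|\le M$. Since also $t_L|d|\le M$, the bound on the number of trials follows.

Let $y$ be an infeasible point within distance 1 of $\Omega$, and put $e=g_F(y)$. The subgradient inequality, evaluated at $\tilde x$ and at $\tilde x+re/|e|$, gives

$$|e|\ge\frac1{2M^2},\qquad \langle e,y-\tilde x\rangle\ge r|e|. \tag{9}$$

*Length of a run.* A *run* is a maximal string of consecutive null steps with $F(y)>0$ and a common value $t=t(d)$. The point $x$ is fixed during a run. Consider the convex function

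$$V(d)=\frac{P(x-td)-P(x)}t+\frac{|d|^2}2,$$

and put $V_i=V(d_i)$. Since $-h_i\in\partial V(d_i)$, we have $\langle h_i,d_i-d_j\rangle\le V_j-V_i$. By (5) and the subgradient inequality,

$$\bigl(\tfrac12-m_1\bigr)\varepsilon^2\le V_i\le-\langle h_i,d_i\rangle-\tfrac12|d_i|^2. \tag{10}$$

This proves (a) of Lemma 2. For large $c$, (9) gives $|g_i|>|d_i|$, so (7) and (10) prove (b).

Since $|h_i-cg_F(y_i)|\le2M$ and $|y_i-x|\le\varepsilon$, (9) also gives, for large $c$,

$$\frac c{4M^2}\le|h_i|\le2Mc,\qquad \langle h_i,x-\tilde x\rangle\ge\bigl(r-\varepsilon-O(1/c)\bigr)|h_i| .$$

Fix $K$ with $R^2/r^2<K<p+1+\beta$. By (8), a multiple $Z$ of $x-\tilde x$ satisfies (c) when $\varepsilon$ is small and $c$ is large. Finally,

$$\sum\ell_i\le\langle d_N-d_0,Z\rangle\le2M\sqrt K,\qquad \ell_i\ge\frac{V_i}{|h_i|}\ge\frac{(1/2-m_1)\varepsilon^2}{2Mc}.$$

Thus (d) holds with $B=8M^3$ and $\Lambda=O(c/\varepsilon^2)$. Every run has $O((\log(c/\varepsilon))^p)$ steps.

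*Number of runs.* There are $O(\varepsilon^{-2})$ serious steps, and hence $O(\varepsilon^{-2})$ cycles. Within a cycle $|d|$ decreases, so $t(d)$ changes $O(\log(1/\varepsilon))$ times. A null step with feasible $y$ has $|h|\le2M$ and multiplies $|d|^2$ by at most $1-\kappa\varepsilon^2/(4M^2)$. A cycle therefore contains $O(\varepsilon^{-2}\log(1/\varepsilon))$ such steps. Altogether there are $O(\varepsilon^{-4}\log(1/\varepsilon))$ runs and steps outside runs.

*Accuracy.* By Lemma 1 and Step 3, the final direction is a convex combination

$$d=\sum\mu_i\bigl(g_f(y_i)+c_ig_F(y_i)\bigr),\qquad |y_i-x|\le3\varepsilon,$$

where $c_i\in\{0,c\}$, and $c_i=c$ only if $F(y_i)>0$. Put $\nu=\sum\mu_ic_i|g_F(y_i)|$. Taking the scalar product with $x-\tilde x$ and using (9) gives $(r-3\varepsilon)\nu\le2M^2$, so $\nu=O(1)$. Summing the subgradient inequalities at a solution $x^*\in\Omega$ now gives

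$$f^*\ge f(x)-3M\varepsilon+\langle d,x^*-x\rangle-3\varepsilon(M+\nu)\ge f(x)-C\varepsilon.\qquad\blacksquare$$

In particular, the work is bounded independently of $c$ when $R^2/r^2<1+\beta$. We have not optimized $C$ or the power of $\varepsilon$.

The exponent drops to one, for every shape of $S$, if the weight of the new subgradient is computed from function values. This is what the two-cut proximal bundle method does (see [2, 5]). We use the following version, with $t=1/\varepsilon$ and $0<\varepsilon<1/2$.

Keep a centre $x$ and an affine minorant $\psi$ of $P$ with slope $d$. At $x^0$ and at each new centre, let $\psi$ be the linearization of $f$ there. Put $y=x-td$ and

$$D=P(x)-\min_z\Bigl\{\psi(z)+\frac{|z-x|^2}{2t}\Bigr\}=P(x)-\psi(x)+\frac t2|d|^2. \tag{11}$$

Stop if $D\le\varepsilon$. If $P(x)-P(y)\ge\frac12(P(x)-\psi(y))$, make $y$ the centre. Otherwise take a null step: with $\psi'$ the linearization of $P$ at $y$ of slope $g(y)$, replace $\psi$ by $\psi+\lambda(\psi'-\psi)$, where

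$$h=g(y)-d,\qquad G=P(y)-\psi(y),\qquad\lambda=\min\{1,G/(t|h|^2)\}.$$

Here $\lambda=1$ if $h=0$.

**THEOREM 4.** *Suppose that $f$ and $F$ are $M$-Lipschitz on $\mathbb R^n$, that (3) holds, and that $c\ge8M^3$. The two-cut method stops after at most*

$$C\varepsilon^{-2}\log^2(1/\varepsilon)\log(c/\varepsilon)$$

*steps, at a point with $P(x)\le f^*+C\varepsilon$ and $F(x)\le M^2/c$. The constant $C$ depends only on $M$.*

*Proof.* As before, all centres lie in $\Omega$ and satisfy $cF(x)_+\le M^2$. A minimizer of $P$ also lies in $\Omega$, so (11) gives

$$D\ge P(x)-\min P-M^2\varepsilon/2 .$$

This proves the accuracy claim. A change of centre lowers $P$ by at least $D/2>\varepsilon/2$, so the same inequality shows that there are $O(\log(1/\varepsilon))$ centres.

At a null step $G>D/2$, and $D$ decreases by $\lambda G-\lambda^2t|h|^2/2\ge\lambda G/2$. At a new centre $D\le tM^2$. Hence $|d|^2\le2M^2$ and $|h|\le2Mc$ throughout.

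Divide the null steps at one centre into $O(\log(1/\varepsilon))$ stages on which $\Delta/2<D\le\Delta$, with $2\varepsilon\le\Delta\le2tM^2$. Each step of a stage lowers $D$ by at least

$$\min\{\Delta/8,\ \Delta^2/(32t|h|^2)\}. \tag{12}$$

It suffices to show that a stage has $O(t^2\log(c/\varepsilon))$ steps. If $\Delta>c/(4M)$, then (12) bounds their number by $O(1+tc^2/\Delta)=O(t^2)$.

Let $\Delta\le c/(4M)$. By (12), there are $O(t/\Delta)$ steps with feasible $y$ or with $\lambda=1$. Consider a string of consecutive steps of neither kind, and put $\phi_i=\psi_i'-\psi_i$. This affine function has slope $h_i$, and

$$\phi_i(y_i)=G_i,\qquad y_{i+1}=y_i-G_ih_i/|h_i|^2 .$$

For $j\le i$, (11) and $D_i\le D_j$ give $\psi_i(y_j)\ge\psi_j(y_j)$. Hence $\phi_i(y_j)\le G_j$. Since $y_i$ is infeasible, $\psi_i'(\tilde x)\le f(\tilde x)-c/M$, while (11) gives $\psi_i(\tilde x)\ge f(\tilde x)-2M^2-\Delta$. Hence $\phi_i(\tilde x)\le-c/(2M)$.

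Fix $j$, and put $\theta=\min\{1,4MG_j/c\}$ and $z=(1-\theta)y_j+\theta\tilde x$. For $i\ge j$ we have $\phi_i(z)\le-\theta c/(4M)$, and consequently

$$|y_{i+1}-z|^2\le|y_i-z|^2+\frac{2G_i\phi_i(z)}{|h_i|^2}\le|y_i-z|^2-\frac{\theta G_i}{8M^3c}.$$

Also $|y_j-\tilde x|^2\le2M^2+4t\Delta=O(t\Delta)$. Summing over the rest of the string gives

$$\sum_{i\ge j}G_i\le 8M^3c\,\theta\,|y_j-\tilde x|^2\le Ct\Delta\,G_j .$$

The tail sums thus shrink by the factor $1-1/(Ct\Delta)$ at each step. Since $\varepsilon/2<G_i\le|h_i||y_i-\tilde x|=O(ct)$, the string has $O(t\Delta\log(c/\varepsilon))$ steps. There are $O(t/\Delta)$ maximal strings in the stage, which gives the required bound. ∎

## 4. Examples

The first example shows that the exponent in Theorem 3 is attained. We begin with the pattern of its steps.

**LEMMA 5.** *Let $p\ge1$ be an integer, $0\le\rho<1$ and $0<\mu<1/2$. For all sufficiently large $\theta$ the following holds. For every integer $H\ge0$ and $N=\binom{H+p}p$, there are unit vectors $u_i$, numbers $\ell_i\in\theta^{\mathbb Z}$ and $v_i$ $(0\le i<N)$, and a vector $Z$ such that*

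$$\langle u_i,Z\rangle=1,\quad |Z|^2=\frac{p+\rho}{1-2\mu},\quad \sum\ell_i\le2\theta^H,\quad \theta^{-3}\le v_i\le\frac{(1-\mu)\ell_i}{1+\rho}.$$

*Moreover, the points $X_i=\sum_{l<i}\ell_lu_l$ satisfy*

$$\Phi_{ij}:=v_i-\langle u_i,X_j-X_i\rangle\le v_j-\theta^{-3}\qquad(i\ne j). \tag{13}$$

*Proof.* Constants in this proof depend only on $p,\rho,\mu$.

*The pattern.* The indices will be the letters of a word. Each letter has a colour $\chi_i\in\{1,\dots,p\}$ and an integer level $k_i$. Its length is $\ell_i=\theta^{k_i}$. An *atom* of level $k\ge0$ consists of $k$ *short* letters of levels $k-3,k-4,\dots,-2$, followed by one *long* letter of level $k$, all of one colour.

For a list $A=(\alpha_1,\dots,\alpha_q)$ of distinct colours, define a word $W(A,k)$ of level $k$. If $q=1$ or $k=0$, it is the atom of level $k$ and colour $\alpha_1$. Otherwise it is the concatenation

$$W\bigl((\alpha_q,\alpha_1,\dots,\alpha_{q-1}),k-1\bigr)\ \ W\bigl((\alpha_1,\dots,\alpha_{q-1}),k\bigr),$$

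and we say that the last letter of the first factor *guards* every letter of the second. Induction on this definition gives the following facts.

1. $W(A,k)$ has $\binom{k+q}q$ letters, at most $2^{q+m}$ of which have level $k-m$.
2. Its last letter is long, has colour $\alpha_1$, and is its only letter of level $k$ or more. Its letters of level $k-1$ are long and have distinct colours among $\alpha_2,\dots,\alpha_q$.
3. A letter has at most $q-1$ guards, all long and coloured differently from it. A guard of level $k'$ guards exactly one later word, of level $k'+1$.
4. The letters preceding an atom of level $k$ split into consecutive words of the above form, each ending in a guard of that atom. The last of these words has level at least $k-1$.

For fact 4, follow the recursion down to the atom and collect the first factor whenever the atom lies in the second. By facts 1 and 2, a word of level $k$ has total length $\theta^k(1+O(1/\theta))$, and its letters of level at most $k-2$ have total length $O(\theta^{k-2})$.

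*The vectors.* Use the word $W((1,\dots,p),H)$. Take orthonormal vectors $e_0,\dots,e_p$, $e_{i,\chi}$ and $e_i'$, where $i$ ranges over letters and $\chi$ over colours. Put $\gamma=1-2\mu$, $\nu=(1-\mu)/\theta$, and

$$b_i=e_{\chi_i},\quad v_i=\theta^{-3}\quad(i\text{ long});\qquad b_i=\frac{e_{\chi_i}+\sqrt\rho\,e_0}{1+\rho},\quad v_i=\frac{(1-\mu)\ell_i}{1+\rho}\quad(i\text{ short}).$$

Define

$$u_i=\sqrt\gamma\,b_i+\sqrt\nu\sum_{l\text{ guards }i}e_{l,\chi_i}-\sqrt\nu\sum_{\chi\ne\chi_i}e_{i,\chi}+\omega_ie_i',\qquad Z=\frac{\sqrt\rho\,e_0+e_1+\dots+e_p}{\sqrt\gamma}.$$

For large $\theta$ we have $\gamma+2p\nu\le1$, so $\omega_i$ can be chosen to make $|u_i|=1$. All assertions except (13) are now immediate.

If one of two distinct letters $i,l$ guards the other, then $\langle u_i,u_l\rangle=-\nu$. Otherwise

$$0\le\langle u_i,u_l\rangle\le\gamma\langle b_i,b_l\rangle+p\nu .$$

We verify (13) in three cases. Note that $\Phi_{ij}\le0$ is sufficient.

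*Case $j>i$.* If $i$ guards nothing, then $\Phi_{ij}\le v_i-\ell_i\le0$. If $i$ is a guard of level $k\ge0$, fact 3 gives

$$\Phi_{ij}\le\theta^{-3}-\theta^k+\nu\theta^{k+1}(1+O(1/\theta))=\theta^{-3}-\theta^k(\mu-O(1/\theta))\le0 .$$

*Case $j<i$, in the same atom.* Now $\Phi_{ij}=v_i+\sum_{j\le l<i}\ell_l\langle u_i,u_l\rangle$. All letters $l$ in this sum are short and have $\langle b_i,b_l\rangle=1/(1+\rho)$. Also $v_i\le\ell_j/\theta$ and $\ell_j\ge\theta^{-2}$. Therefore

$$\Phi_{ij}\le\ell_j\Bigl(\frac\gamma{1+\rho}+O(1/\theta)\Bigr)=v_j-\ell_j\Bigl(\frac\mu{1+\rho}-O(1/\theta)\Bigr)\le v_j-\theta^{-3}.$$

*Case $j<i$, in different atoms.* Let the atom of $i$ have level $k$. Its contribution to the same sum, together with $v_i$, is $O(\theta^{k-3})$. Take a word of level $k'$ from fact 4. By fact 2, at most one of its letters of level $k'-1$ has $\langle b_i,b_l\rangle\ne0$. Every nonempty final part of this word thus contributes at most

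$$-\nu\theta^{k'}+(\gamma+p^2\nu)\theta^{k'-1}+O(\theta^{k'-2})\le-\tfrac12\mu\theta^{k'-1}.$$

The last such word has $k'\ge k-1$. Hence $\Phi_{ij}\le O(\theta^{k-3})-\frac12\mu\theta^{k-2}\le0$. ∎

**THEOREM 6.** *Let $p\ge1$ be an integer with $p+\beta<R^2/r^2$, and let $M\ge\max\{2,8R,1/r\}$. There is $C>0$ such that, for each sufficiently small $\varepsilon$ and all sufficiently large $c$, the algorithm of Section 2 begins with at least $(\log c)^p/C$ null steps on some problem of type $(r,R,M)$. The problem and its dimension depend on $c$.*

*Proof.* If $\beta=0$, put $\rho=0$. Otherwise take $\rho\in(\beta,1)$ close to $\beta$. Choose $\rho$ and $\mu$ so that $|Z|<R/r$ in Lemma 5. Fix an admissible $\theta$, which we take to be a power of $1/\beta$ if $\beta>0$. Apply the lemma with $H=\lfloor\log c/(8\log\theta)\rfloor$. Then $N\ge(\log c)^p/C$.

If $\beta=0$, put $\tau=c^{-1/2}$. Otherwise choose $\tau\in[\beta c^{-1/2},c^{-1/2}]$ so that $\rho\tau/((1+\rho)c)$ is a power of $\beta$. Set

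$$a_i=\frac{\tau\ell_i}{1+\rho},\qquad E=\tau\sum\ell_i=O(c^{-3/8}).$$

As $c\to\infty$, we have $E^2=o(\tau)$, $E/c=o(\tau)$ and $c\tau\to\infty$.

*The directions.* Let $w$ be a unit vector orthogonal to $Z$ and all $u_i$, and put $d_0=w$. Given $d_i$ with $|d_i-w|\le E$, the intermediate value theorem gives a unit vector

$$\xi_i=\sqrt{1-\zeta_i^2}\,u_i+\zeta_iw,\qquad|\zeta_i|\le2E,\qquad\langle\xi_i,d_i\rangle=-a_i .$$

Define

$$g_i=d_i+(a_i+c)\xi_i,\qquad d_{i+1}=d_i+\tau\ell_i\xi_i,\qquad n_i=(g_i-w)/c .$$

The total length of the steps is $E$, so the construction continues for all $i<N$. We have $|n_i-\xi_i|\le E/c$ and $|\xi_i-u_i|=O(E)$. Also

$$|d_{i+1}|^2=|d_i|^2-(1-\rho^2)a_i^2,$$

so $1-E\le|d_i|\le1$.

Given $d_i$ and $g_i$, the algorithm enters Step 6, with $q^j=d_i+(a_i+\beta^jc)\xi_i$. For some $j\ge1$ we have $\beta^jc=\rho a_i$, that is, $q^j=d_{i+1}$. This vector passes the test, because $\Gamma\ge|d_i|^2-c^{-2}$ and $ca_i\to\infty$ uniformly in $i$. Any earlier index $j'\ge1$ has $\beta^{j'}c\ge\rho a_i/\beta>a_i$, so $|q^{j'}|>|d_i|$ and it is rejected. Step 6 therefore returns $d_{i+1}$.

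*The problem.* For large $c$, all $t(d_i)$ equal $t:=t(w)$. Choose $r<r'<R/|Z|$, put $x^0=0$ and $\tilde x=-r'Z$, and assume $\varepsilon<R-|\tilde x|$. Define

$$f(y)=\max\{\langle w,y\rangle,\ |y|-3R\},\qquad F(y)=\max\bigl\{|y-\tilde x|-R,\ \max_iF_i(y)\bigr\},$$

$$F_i(y)=t\tau v_i+\langle n_i,y+td_i\rangle .$$

Since $F_i(0)\le t(-\mu a_i+E/c)<0$, the starting point is feasible. It also follows that

$$F_i(y)\le\langle n_i,y\rangle\le-r'+|y-\tilde x|+O(E)\qquad(y\in U(\tilde x,r)).$$

Thus (2) holds and $F(\tilde x)\le-r$. Both functions are 2-Lipschitz and $\Omega\subset U(0,3R)$, so the problem has type $(r,R,M)$.

Put $y_j=-td_j$. For $i\ne j$, (13) gives

$$F_i(y_j)=t\bigl(\tau\Phi_{ij}+O(E^2)\bigr)<t\tau v_j=F_j(y_j).$$

Since $|y_j|\le\varepsilon$, the only active pieces at $y_j$ are $\langle w,\cdot\rangle$ and $F_j$. Hence $g(y_j)=w+cn_j=g_j$, and

$$P(y_j)\ge t(c\tau\theta^{-3}-1)>0=P(0).$$

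By convexity, $P(-t'd_j)>0$ for all $t'\ge t$. The line search along $-d_j$ therefore ends with a null step at $y_j$. By induction, the algorithm takes all $N$ prescribed steps. ∎

Fix $M$ as in Theorem 6 and a small $\varepsilon$. If $R^2/r^2-\beta$ is not an integer, Theorems 3 and 6 show that the worst-case number of line searches, over problems of type $(r,R,M)$ in all dimensions, is

$$\Theta\bigl((\log c)^{\lfloor R^2/r^2-\beta\rfloor}\bigr)\qquad(c\to\infty).$$

If $R^2/r^2-\beta$ is an integer $p$, they place the exponent between $p-1$ and $p$. We leave these boundary cases open.

The second example shows that the logarithmic bounds depend on discarding information. Replace Steps 5 and 6 by the full-memory rule (cf. [7, 14]): take the shortest vector in the convex hull of all subgradients of the cycle.

Let $r<r'<R$, and choose $\mu\in(0,1]$ with $\sqrt{1+\mu^2}\le r'/r$. For orthonormal vectors $w,z,e_i$ $(1\le i\le c)$, put $g_0=w-z$, $n_i=z+\mu e_i$, $\tilde x=-r'z$ and

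$$f(y)=\max\{\langle g_0,y\rangle,\ |y|-3R\},\qquad F(y)=\max\bigl\{|y-\tilde x|-R,\ \max_i\langle n_i,y\rangle\bigr\}.$$

With $x^0=0$, this problem has type $(r,R,M)$ for the same $M$. Let $\varepsilon<R-r'$, and let the oracle return the active $n_i$ of least index.

By symmetry, the shortest vector in $\operatorname{conv}\{g_0,g_0+cn_1,\dots,g_0+cn_k\}$ is

$$d_k=g_0+\frac{n_1+\dots+n_k}{k+\mu^2},\qquad 1\le|d_k|\le\sqrt2 .$$

At $y=-td_k$, the product $\langle n_i,y\rangle$ is $0$ for $i\le k$ and $t\mu^2/(k+\mu^2)$ for $i>k$. If $|y|<R-r'$, the oracle therefore returns $n_{k+1}$, and

$$P(y)\ge t\Bigl(\frac{c\mu^2}{k+\mu^2}-2\Bigr)>0\qquad\text{whenever }k<\mu^2(c/2-1).$$

The full-memory rule thus takes at least $\mu^2(c/2-1)$ null steps. This happens even when $1<R^2/r^2<1+\beta$, where the work of the dilation algorithm is bounded independently of $c$.

All these cuts are exact at the origin. Hence, if $\sqrt2\,t<R-r'$, the full-memory proximal bundle method with parameter $t=1/\varepsilon$ generates the same directions. Its work also grows at least linearly in $c$, whereas by Theorem 4 the work of the two-cut method grows at most logarithmically.
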